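# CONSTRAINED MARKOV DECISION PROCESSES WITH TOTAL COST CRITERIA: LAGRANGIAN DUALITY BY A SINGLE SEPARATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Altman's Lagrangian theorem for constrained Markov decision processes with total expected costs. The state space is countable, the action sets are compact, and costs and transition probabilities are continuous in the action. We assume either that the immediate costs are nonnegative, or that there is a uniform Lyapunov function integrable with respect to the initial distribution. The theorem says that there is no duality gap, even without a Slater condition, and that a feasible problem has an optimal mixed stationary-deterministic policy. With $K$ constraints, we obtain both assertions by separating one point from one closed convex set in $\mathbb R^{K+1}$. The proof also shows that a mixture of $K+1$ policies suffices, and that transience is not needed when the costs are nonnegative. The value of the dual Linear Program is then identified in the transient, absorbing and Lyapunov cases.

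## 1 Introduction

Lagrange multipliers turn a constrained Markov decision process (MDP) into a family of non-constrained ones. Each member of the family gives a lower bound on the constrained value, and one would like the supremum of these bounds to be exact. For countable state spaces and total expected costs this is the main result of Altman [2, Theorem 5.1]. That theorem also provides an optimal policy which randomizes only once, at the outset, between stationary-deterministic policies.

The proof in [2] applies an infinite-dimensional minimax theorem twice, on spaces of probability measures over policies. It needs the compactness of these spaces and the lower semi-continuity of the costs on them. The latter comes from a study of occupation measures ([1] and [2, Section 9]). In the Lyapunov case it also requires a tail estimate that is uniform over all policies [9]. Two Dynamic Programming theorems, one for each framework, are quoted as well.

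Three observations make this machinery unnecessary.

- Semi-continuity is needed only over stationary-deterministic policies, where it is immediate. It implies that the set $H\subset\mathbb R^{K+1}$ of cost bounds met by finite mixtures of such policies is closed.
- Let $\Theta$ be the dual value, supposed finite, and $V$ the vector of constraint bounds. A hyperplane separating $(\Theta,V)$ from $H$ would give a multiplier whose lower bound exceeds $\Theta$. So $(\Theta,V)\in H$, which gives duality and an optimal policy at once.
- Adding the drift of the Lyapunov function to the costs makes them nonnegative. This raises the total cost of all stationary-deterministic policies by the same constant, and that of any other policy by *at most* that constant. The inequality is all we need, so no uniform tail estimate enters.

No result on MDPs is assumed. We use the convergence theorems of integration, the compactness of a countable product of compact metric spaces, the existence of an optimal vertex in a finite Linear Program (LP), and separation in Euclidean space.

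Section 2 fixes the model. Section 3 treats the non-constrained problem and Section 4 the set $H$. The theorem is proved in Section 5 and applied to the dual LP in Section 6. Before that, we review related work and the origins of our tools.

Lagrange multipliers were used for MDPs with one constraint by Beutler and Ross [4] and Sennott [17]; the monograph [3] presents the general theory. The work closest to ours in method is that of Feinberg and Shwartz [8], who studied discounted problems through the finite-dimensional geometry of cost vectors. Main and Randour [11] use such geometry to mix finitely many pure, history-dependent policies.

Optimal mixtures of $K+1$ stationary-deterministic policies were obtained by Feinberg and Rothblum [7] for absorbing MDPs. Piunovskiy and Zhang [13, 14] obtained them for nonnegative costs, when every infinite occupation measure incurs an infinite cost. Their proof uses the compactness of the set of strategic measures, a characterization of extreme occupation measures, and a chain of supporting hyperplanes. For recent developments of the extreme point approach, see [6, 10]. The papers [6, 7, 10, 14] allow uncountable state spaces, which we do not.

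Our ingredients are individually known, and the contribution is the way they are combined. Lemma 3.1 is value iteration for nonnegative costs (Strauch [18], Schäl [16]), merged with the truncation in the proof of [2, Theorem 3.6]. The change of cost in Lemma 3.2 is known as potential-based shaping [12]. Lemma 4.2 is the construction of Derman and Strauch [5]. That closedness excludes a duality gap is a classical principle of convex analysis [15].

## 2 The model

We work in the model of [2]. The state space $\mathbf X$ is countable. Each state $x$ has a nonempty compact metric set of actions $\mathsf A(x)$, and $\mathcal K=\{(x,a):a\in\mathsf A(x)\}$. The transition probabilities $\mathcal P_{xay}$ and the real-valued immediate costs $c(x,a),d^1(x,a),\dots,d^K(x,a)$ are continuous in $a$. The initial distribution $\beta$ is fixed, and is mostly left out of the notation. Inequalities between vectors are componentwise, $\langle\cdot,\cdot\rangle$ denotes an integral or a scalar product, and $0\cdot\infty=0$.

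The classes of all policies, Markov policies and stationary-deterministic policies are $U$, $U_M$ and $U_D$. A *mixed* policy draws a policy at random before time 1 and then follows it. The mixtures of Markov policies form the class $\overline M(U_M)$, and those of stationary-deterministic policies form the class $\mathcal U$. Thus $U_D\subset\mathcal U\subset\overline M(U_M)$. The phrase "every policy" includes mixed ones. The only class on which we use a topology is
$$U_D=\prod_{x\in\mathbf X}\mathsf A(x),$$
which is compact and metrizable under pointwise convergence.

Let $X_t,A_t$ be the state and action at time $t\ge1$. Given a partition $\mathbf X=\mathbf X'\cup\mathcal M$, costs are incurred before the time $T=\min\{t>1:X_t\in\mathcal M\}$. Put
$$Q_{xay}=\mathcal P_{xay}1\{y\in\mathbf X'\},\qquad Q\phi(x,a)=\sum_yQ_{xay}\phi(y).$$
For $g\in U_D$, let $Q_g$ be the matrix $(Q_{xg(x)y})$. For a policy $u$, define measures on $\mathcal K$ by
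$$p^u_t(B)=P^u_\beta\big((X_t,A_t)\in B,\ T>t\big).$$
We regard functions on $\mathbf X$ also as functions on $\mathcal K$. By the definition of the process, every policy satisfies
$$\langle p^u_1,\phi\rangle=\langle\beta,\phi\rangle,\qquad\langle p^u_{t+1},\phi\rangle=\langle p^u_t,Q\phi\rangle,\qquad\phi:\mathbf X\to[0,\infty].\tag{1}$$

The total expected cost for an immediate cost $r$ is
$$R(u;r)=\limsup_{n\to\infty}\sum_{t=1}^n\langle p^u_t,r\rangle .$$
Write $C(u)=R(u;c)$, $D^k(u)=R(u;d^k)$ and $D=(D^1,\dots,D^K)$. Given $V\in\mathbb R^K$, call $u$ *feasible* if $D(u)\le V$. The constrained problem is
$$\mathbf{COP}:\qquad C^*=\inf\{C(u):u\in U,\ D(u)\le V\},$$
with $\inf\emptyset=\infty$. It is feasible if some $u\in U$ is. A policy is *optimal* if it is feasible and $C(u)=C^*$. For $\lambda\in\mathbb R^K$, $\lambda\ge0$, the Lagrangian and the associated immediate cost are
$$J^\lambda(u)=C(u)+\langle\lambda,D(u)-V\rangle,\qquad j^\lambda=c+\sum_k\lambda_kd^k.$$

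**Definition 2.1** *(The two frameworks)*

**(N)** The costs $c,d^1,\dots,d^K$ are nonnegative.

**(L)** There is a uniform Lyapunov function $\mu:\mathbf X\to[1,\infty)$ with $\langle\beta,\mu\rangle<\infty$. Being a uniform Lyapunov function means that

- (L1) $\max(|c|,|d^1|,\dots,|d^K|)+1+Q\mu\le\mu$ on $\mathcal K$;
- (L2) $Q\mu(x,a)$ is continuous in $a$;
- (L3) $Q_g^n\mu\to0$ pointwise, for each $g\in U_D$.

Framework (N) contains the transient framework of [2]. The integrability of $\mu$ is discussed in Remark 5.1.

## 3 Non-constrained control: value iteration and a change of cost

**Lemma 3.1** *(Nonnegative cost)*
*Let $r:\mathcal K\to[0,\infty)$ be continuous in the action. Then*

*(i) $R(\cdot\,;r)$ is lower semi-continuous on $U_D$.*

*(ii) Some $g\in U_D$ satisfies $R(g;r)\le R(u;r)$ for every policy $u$.*

*(iii) There are finitely supported functions $\phi_n:\mathbf X\to[0,\infty)$ with $\phi_n\le r+Q\phi_n$ and $\langle\beta,\phi_n\rangle\to\min_{g\in U_D}R(g;r)$.*

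**Proof:** (i) For $g\in U_D$,
$$R(g;r)=\sum_{t\ge1}\ \sum_{x_1,\dots,x_t}\beta(x_1)\Big(\prod_{s<t}Q_{x_sg(x_s)x_{s+1}}\Big)r(x_t,g(x_t)).$$
This is a countable sum of nonnegative continuous functions of $g$.

(ii), (iii) Take finite sets $\mathbf X_n$ increasing to $\mathbf X$, and define
$$\phi_0=0,\qquad\phi_{n+1}(x)=1\{x\in\mathbf X_n\}\min_{a\in\mathsf A(x)}\big[r(x,a)+Q\phi_n(x,a)\big].\tag{2}$$
Since $\phi_n$ has finite support, the bracket is finite and continuous in $a$. Let $g_n(x)$ minimize it. By induction the $\phi_n$ increase, say to $\phi:\mathbf X\to[0,\infty]$, and so
$$\phi_n\le\phi_{n+1}\le r+Q\phi_n .$$
For any policy $u$, the second inequality and (1) give
$$\langle p^u_t,\phi_{n-t+1}\rangle\le\langle p^u_t,r\rangle+\langle p^u_{t+1},\phi_{n-t}\rangle,\qquad t=1,\dots,n.$$
Chaining these yields $\langle\beta,\phi_n\rangle\le R(u;r)$.

Next, let $g$ be the limit of a subsequence of $(g_n)$. Fatou's Lemma, applied to (2) along this subsequence, gives
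$$\phi(x)\ge r(x,g(x))+Q\phi(x,g(x)),\qquad x\in\mathbf X.$$
Hence $\langle p^g_t,\phi\rangle\ge\langle p^g_t,r\rangle+\langle p^g_{t+1},\phi\rangle$ for all $t$. Chaining again and using $\phi\ge0$, we get
$$R(g;r)\le\langle\beta,\phi\rangle=\lim_n\langle\beta,\phi_n\rangle\le R(u;r).$$
This proves (ii), and the choice $u=g$ proves (iii). ■

**Lemma 3.2** *(Both frameworks)*
*Assume (N) or (L). Then*

*(i) $C,D^1,\dots,D^K$ are bounded below over all policies, and are lower semi-continuous on $U_D$.*

*(ii) For each $\lambda\ge0$ we have $J^\lambda(u)=R(u;j^\lambda)-\langle\lambda,V\rangle$, and some $g\in U_D$ satisfies $J^\lambda(g)\le J^\lambda(u)$ for every policy $u$.*

**Proof:** Under (N), this follows from Lemma 3.1 and the additivity of nonnegative series.

Under (L), put $h=\mu-Q\mu$ and $b=\langle\beta,\mu\rangle$. By (L1) and (L2), $h$ is continuous in the action and dominates $|c|$ and each $|d^k|$. Since $Q\mu\le\mu$, (1) shows that $\langle p^u_t,\mu\rangle\le b$ and
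$$\sum_{t=1}^n\langle p^u_t,h\rangle=b-\langle p^u_{n+1},\mu\rangle .$$
For $g\in U_D$, (L3) and dominated convergence give
$$\langle p^g_{n+1},\mu\rangle=\langle\beta,Q^n_g\mu\rangle\to0.\tag{3}$$
Thus $R(u;h)\le b$ for every policy, with equality on $U_D$.

Suppose that $|r|\le mh$ for a constant $m\ge 0$. The series defining $R(u;r)$ then converges absolutely, so $R(u;\cdot)$ is linear on such costs. This gives the formula for $J^\lambda$, and also
$$R(u;r)\ge R(u;r+mh)-mb,\qquad\text{with equality for }u\in U_D.\tag{4}$$
Now apply Lemma 3.1 to the nonnegative cost $r+mh$. Taking $r=c$ or $r=d^k$, with $m=1$, proves (i). Taking $r=j^\lambda$ and $m=1+\sum_k\lambda_k$, we obtain $g\in U_D$ such that for every policy $u$,
$$R(g;r)=R(g;r+mh)-mb\le R(u;r+mh)-mb\le R(u;r).$$
This proves (ii). ■

## 4 Costs achievable by finite mixtures

Assume (N) or (L), and write $z(u)=(C(u),D(u))$. A *finite mixture* is a policy $u\in\mathcal U$ that selects among finitely many $g_i\in U_D$, with probabilities $\alpha_i$. It satisfies $p^u_t=\sum_i\alpha_ip^{g_i}_t$. The cost series are nonnegative or absolutely convergent, so $z(u)=\sum_i\alpha_iz(g_i)$. Define
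$$H=\{v\in\mathbb R^{K+1}:\ z(u)\le v\text{ for some finite mixture }u\}.$$

**Lemma 4.1** *(Closedness)*
*The set $H$ is convex and closed. For each $v\in H$, some mixture $u$ of at most $K+1$ policies in $U_D$ satisfies $z(u)\le v$.*

**Proof:** Convexity is clear. Let $\sum_i\alpha_iz(g_i)\le v$ with all $\alpha_i>0$, so that the vectors $z(g_i)$ are finite. Minimize $\sum_i\alpha_i'C(g_i)$ over the nonempty polytope
$$\alpha'\ge0,\qquad\sum_i\alpha'_i=1,\qquad\sum_i\alpha'_iD(g_i)=\sum_i\alpha_iD(g_i).$$
The minimum is attained at a vertex. As there are $K+1$ equations, a vertex has at most $K+1$ nonzero entries. This proves the last assertion.

Now let $v_n\in H$ converge to $v$, with $\sum_{i=0}^K\alpha_{n,i}z(g_{n,i})\le v_n$. Along a subsequence, $\alpha_{n,i}\to\alpha_i$ and $g_{n,i}\to g_i$ for each $i$. By Lemma 3.2 (i),
$$\liminf_n\alpha_{n,i}z(g_{n,i})\ge\alpha_iz(g_i).$$
Here we use semi-continuity if $\alpha_i>0$, and the lower bound if $\alpha_i=0$. Summing over $i$ gives $\sum_i\alpha_iz(g_i)\le v$, so $v\in H$. ■

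Since **COP** is posed over $U$, we also need to remove the initial randomization.

**Lemma 4.2** *(Markov policies)*
*For every policy $u$ there is $w\in U_M$ with $z(w)=z(u)$.*

**Proof:** Let $w_t(\cdot|x)$ be the conditional distribution under $p^u_t$ of the action given the state $x$. Choose it arbitrarily if $x$ has zero mass. If $p^w_t$ and $p^u_t$ have the same state marginal, then they are equal. By (1), the state marginals at time $t+1$ then agree too. Both marginals are $\beta$ at time 1, so $p^w_t=p^u_t$ for all $t$. ■

## 5 Constrained control: the Lagrangian theorem

The following is Theorem 5.1 of [2], with transience omitted and the bound $K+1$ added.

**Theorem 5.1** *(Lagrangian duality)*
*Assume (N) or (L).*

*(i) For $\overline U$ equal to any of $U$, $U_M$, $\overline M(U_M)$ and $\mathcal U$,*
$$C^*=\inf_{u\in\overline U}\ \sup_{\lambda\ge0}J^\lambda(u).$$

*(ii) A feasible policy $u$ is optimal if and only if $\sup_{\lambda\ge0}J^\lambda(u)=C^*$. When $C^*<\infty$, this equivalence holds for every policy.*

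*(iii) There is no duality gap:*
$$C^*=\sup_{\lambda\ge0}\ \min_{u\in\overline M(U_M)}J^\lambda(u)=\sup_{\lambda\ge0}\ \min_{g\in U_D}J^\lambda(g).\tag{5}$$
*Some $u^*\in\mathcal U$, mixing at most $K+1$ policies, satisfies $\sup_{\lambda\ge0}J^\lambda(u^*)=C^*$. If* **COP** *is feasible, then $u^*$ can be chosen optimal.*

**Proof:** Taking $\lambda=0$, or letting the multiplier of a violated constraint grow, we see that
$$S(u):=\sup_{\lambda\ge0}J^\lambda(u)=\begin{cases}C(u)&\text{if }u\text{ is feasible},\\ \infty&\text{otherwise.}\end{cases}$$
This proves (ii), and shows that $C^*=\inf_US$.

Let $\Theta$ be the last expression in (5). By Lemma 3.2, it equals the middle expression, and
$$-\infty<\Theta\le S(u)\qquad\text{for every policy }u.\tag{6}$$
We claim that $S(u^*)\le\Theta$ for some mixture $u^*$ of at most $K+1$ policies in $U_D$. This is trivial if $\Theta=\infty$, so let $\Theta<\infty$. By Lemma 4.1, it is enough to show that $v:=(\Theta,V)$ belongs to $H$.

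Let $g_\lambda\in U_D$ minimize $J^\lambda$, so that $J^\lambda(g_\lambda)\le\Theta<\infty$. If all entries of $\lambda$ are positive, this forces $z(g_\lambda)$ to be finite, and hence $z(g_\lambda)\in H$. In particular, $H$ is nonempty.

Suppose that $v\notin H$. Since $H$ is closed and convex, there are $\theta\in\mathbb R^{K+1}$ and $\delta>0$ with
$$\langle\theta,\zeta-v\rangle\ge\delta\qquad\text{for all }\zeta\in H.$$
Increasing a coordinate never takes a point out of $H$, so $\theta\ge0$. Since $H$ is bounded below, we may add a small $\epsilon>0$ to every entry of $\theta$ and keep the left side positive on $H$. Dividing by the first entry, we obtain a vector $(1,\lambda)$ with positive entries such that $\langle(1,\lambda),\zeta-v\rangle>0$ on $H$. At $\zeta=z(g_\lambda)$ this reads
$$J^\lambda(g_\lambda)-\Theta>0,$$
contrary to the definition of $\Theta$. The claim is proved.

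Let $w$ be the Markov policy that Lemma 4.2 associates with $u^*$. By the claim and (6), $S(w)=S(u^*)=\Theta$. Each class in (i) contains $w$ or $u^*$, so by (6) the infimum of $S$ over it is $\Theta$. For the class $U$ this says that $C^*=\Theta$. We have thus obtained (i), (5) and $S(u^*)=C^*$.

If $C^*<\infty$, then $u^*$ is optimal by (ii). Finally, suppose that **COP** is feasible and $C^*=\infty$. Replacing $c$ by $0$ gives a problem of value $0$, so the finite case provides a feasible mixture $u^*$ of at most $K+1$ policies. For the original cost, (6) gives $C(u^*)=S(u^*)=\infty=C^*$, so $u^*$ is optimal. ■

**Corollary 5.1** *(Dominance of finite mixtures)*
*Assume (N) or (L). For each $u\in U$, some mixture $u^*$ of at most $K+1$ policies in $U_D$ satisfies $z(u^*)\le z(u)$.*

**Proof:** Replace $d^k$ by $0$ whenever $D^k(u)=\infty$. Then take $V=D(u)$ and apply Theorem 5.1 (iii). ■

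**Remark 5.1** *(On the hypotheses)*
We have written out two provisos that are tacit in [2, Theorem 5.1]. Neither can be omitted.

The first is feasibility in (ii) and (iii). If $C^*=\infty$, an infeasible policy satisfies $S(u)=C^*$ without being optimal. An infeasible problem has no optimal policy at all.

The second is $\langle\beta,\mu\rangle<\infty$, which [2] uses in the proof of its Theorem 9.1 (ii). To see that it is needed, take $\mathbf X=\mathcal M=\{1,2,\dots\}$, so that only the first step counts. Let
$$\mathsf A(x)=\{0,1\},\quad\beta(x)=2^{-x},\quad c(x,a)=-2^xa,\quad d^1(x,a)=a,\quad V=0.$$
Then $\mu(x)=2^x+1$ satisfies (L1)–(L3), and $C^*=0$. The policy $g\equiv1$ has $J^\lambda(g)=-\infty$ for all $\lambda$, so (5) fails.

## 6 Application to the dual LP

The dual program of [2] has variables $\lambda\ge0$ and $\phi:\mathbf X\to\mathbb R$:
$$\mathbf{DP}:\qquad\sup_{\lambda,\phi}\ \langle\beta,\phi\rangle-\langle\lambda,V\rangle\quad\text{subject to}\quad\phi\le j^\lambda+Q\phi\ \text{ on }\mathcal K.$$
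The MDP is *transient* if $\sum_tP^u_\beta(X_t=x,T>t)<\infty$ for all $x$ and all $u\in U$. It is *absorbing* if $\sum_tP^u_\beta(T>t)<\infty$ for all $u\in U$. The next result recovers the value identities of [2, Theorems 6.1 and 6.2].

**Theorem 6.1** *(Value of the dual LP)*
*The program* **DP** *is feasible and has value $C^*$ in each of the following cases:*

*(a) (N) holds, the MDP is transient, and $\phi$ ranges over the finitely supported functions;*

*(b) (N) holds, the MDP is absorbing, and $\phi$ ranges over the bounded functions;*

*(c) (L) holds, and $\phi$ ranges over the functions with $\sup_x|\phi(x)|/\mu(x)<\infty$.*

**Proof:** Fix $\lambda\ge0$, and let $g\in U_D$ minimize $J^\lambda$. By (5), it suffices to show that feasible functions $\phi$ exist and that the supremum of $\langle\beta,\phi\rangle$ over them is $R(g;j^\lambda)$.

Let $\phi$ be feasible. It is integrable with respect to each $p^g_t$, so (1) applies to it and gives
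$$\langle\beta,\phi\rangle\le\sum_{t=1}^n\langle p^g_t,j^\lambda\rangle+\langle p^g_{n+1},\phi\rangle .$$
The last term tends to zero: by transience in (a), by absorption in (b), and by (3) in (c). Hence $\langle\beta,\phi\rangle\le R(g;j^\lambda)$.

In (a) and (b), the functions of Lemma 3.1 (iii) for $r=j^\lambda$ are feasible and approach this bound. In (c), take the functions $\phi_n$ for $r=j^\lambda+m(\mu-Q\mu)$, where $m=1+\sum_k\lambda_k$. Then $\phi_n-m\mu$ is feasible, and $\langle\beta,\phi_n-m\mu\rangle\to R(g;j^\lambda)$ by (4). ■

**Remark 6.1** *(On solvability)*
Theorem 6.1 of [2] also states that, in case (c), the supremum is attained and **DP** is feasible only if **COP** is. We do not claim these two statements, which fail without further assumptions. Take a single state, lying in $\mathcal M$, with $\mathsf A=[0,1]$, $c=-a$, $d^1=a^2$ and $\mu=2$. For $V=0$ we have $C^*=0$, whereas $\min_a(\lambda a^2-a)<0$ for every $\lambda\ge0$. For $V=-1$, **DP** is feasible and **COP** is not.
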